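# A channel threshold for margin maximization in linear convolutional networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how the number of hidden channels affects the margin that gradient flow reaches in two-layer linear convolutional networks. Jagadeesan, Razenshteyn and Gunasekar (2022) hypothesized that the outcome stops depending on the number $C$ of hidden channels once $C$ reaches the number $R$ of input channels. We disprove this for gradient flow, for every $R\ge2$, kernel width $K\ge2$ and spatial dimension $d$. We construct datasets on which one channel suffices to represent the maximum-margin classifier. On them, with high probability over a Gaussian initialization, gradient flow attains an arbitrarily small fraction of the maximum margin when $C\le(R-1)K^d$, and nearly all of it when $C>(R-1)K^d$. For RGB images and $3\times3$ kernels, 18 channels fail and 19 succeed. We also show that in one dimension, if $(R-1)(K-2)\ge2$, the same number is the exact worst-case threshold for training with weight decay: spurious local minima are absent on every dataset if and only if $C>(R-1)K$.

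## 1 Introduction

When gradient flow on a homogeneous network fits a classification dataset, it converges in direction to a Karush–Kuhn–Tucker (KKT) point of the maximum-margin problem (Lyu and Li, 2020; Ji and Telgarsky, 2020). The inductive bias of an architecture is therefore often studied through the global optima of that problem. This is informative only if the network is wide enough for training to find them.

For two-layer linear convolutional networks, Jagadeesan et al. (2022) proposed that very little width is needed. Their **channel-invariance hypothesis** says that the $\ell_2$ complexity of the unit-margin classifier learned by gradient descent is the same for all $C\ge R$. They supported it with experiments on MNIST and CIFAR-10. If it held in general, three channels would be as good as any larger number on colour images.

We show that training can need far more channels, and that the loss from having too few is unbounded. Our contributions are as follows.

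1. For all $C\le(R-1)K^d$, we construct local maximizers of the margin, and local minimizers of the weight-decay objective, whose margin is an arbitrarily small fraction of the optimum (Theorem 4.4).
2. For $d=1$ and $C>\max\{(R-1)K,2R\}$, we prove that every second-order critical point of the weight-decay objective is globally optimal, on every dataset (Theorem 4.5). This gives an exact threshold (Corollary 4.6).
3. We construct datasets on which randomly initialized, unregularized gradient flow jumps from an arbitrarily poor margin to a nearly optimal one as $C$ passes $(R-1)K^d$ (Theorem 5.2). This refutes the hypothesis (Corollary 5.3).

Section 2 reviews related work and Section 3 fixes notation. Section 4 treats the landscape, Section 5 treats the dynamics, and Section 6 lists what remains open. Complete proofs are in the appendices.

## 2 Related work

**Implicit bias and margin maximization.** Gunasekar et al. (2018) analyzed linear convolutional networks with one channel and full-size kernels. Chizat and Bach (2020) proved global margin maximization for infinitely wide two-layer networks under convergence assumptions. Vardi et al. (2022) showed that limiting KKT points need not be local optima. One of their examples is a linear convolutional network started from a particular point. Our failure occurs with high probability, and we locate the width at which it disappears.

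**The role of channels.** Jagadeesan et al. (2022) studied the induced regularizer, which is the least squared weight norm that realizes a given predictor. For $d=1$ they proved that it is independent of $C$ if $R=1$ or $C\ge RK$, and conjectured that $C\ge R$ suffices. That conjecture concerns representation. Our results do not depend on it, since one channel attains the optimum in our examples. Kohn et al. (2022) studied critical points of single-channel linear convolutional networks.

**Low-rank factorization and sums of squares.** Rank deficiency is a standard certificate of global optimality (Burer and Monteiro, 2003; Haeffele and Vidal, 2017). Here it gives a benign landscape for $C\ge RK^d$. Legat et al. (2023) proved that fitting a univariate polynomial by two squares has no spurious second-order critical points. Blekherman et al. (2024) characterized such points through syzygies and found spurious ones for matrix polynomials. From these two papers we take the idea of testing the Hessian on syzygies, and from Legat et al. the reduction modulo a common divisor. The exact channel count and the dynamical construction are, to our knowledge, new.

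## 3 Preliminaries

**Basic notations.** Put $k=K-1$ and $z=(z_1,\dots,z_d)$. The space of *filters* $\mathcal F$ consists of the real polynomials of degree at most $k$ in each variable. The space of *images* of side $D\ge K$ is
$$\mathcal S=\mathbb R[z]/(z_1^D-1,\dots,z_d^D-1),$$
so multiplication is circular convolution. Norms and inner products are Euclidean in the coefficients. For a matrix of Laurent polynomials, $P^*(z)=P(z_1^{-1},\dots,z_d^{-1})^\top$. We call input channels *colours* and reserve *channel* for the hidden layer.

**Definition 3.1 (Network).** The parameters are $\theta=(U,V)$ with $U\in\mathcal F^{R\times C}$ and $V\in\mathcal S^C$. The output on $X\in\mathcal S^R$ is
$$\Phi(\theta;X)=\langle V,U^*X\rangle=\langle UV,X\rangle .$$

Up to a constant factor, this is the model of Jagadeesan et al. (2022): a circular convolution followed by a dense layer.

**Binary classification setup.** Since $\Phi$ is linear in $X$, we absorb the labels into the inputs. A dataset is a list $X_1,\dots,X_N$, possibly with repetitions. We write $q_n(\theta)=\Phi(\theta;X_n)$.

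**Definition 3.2 (Margin and objectives).** The normalized margin is $\gamma(\theta)=\min_nq_n(\theta)/\|\theta\|^2$, and $\gamma^*$ is its supremum over all $C$ and $\theta\neq0$. The training loss and the weight-decay objective are
$$\mathcal L(\theta)=\sum_ne^{-q_n(\theta)},\qquad F_\lambda(\theta)=\mathcal L(\theta)+\tfrac\lambda2\|\theta\|^2\quad(\lambda>0).$$

A *second-order critical point* has zero gradient and positive semidefinite Hessian. A local minimum is *spurious* if it is not global.

**Gradient flow.** For the solution of $\dot\theta=-\nabla\mathcal L(\theta)$ we write $\gamma_\infty=\lim_{t\to\infty}\gamma(\theta(t))$. The limit exists if the loss ever falls below 1 (Lemma A.3).

## 4 The channel threshold: Static setting

**Assumption 4.1.** Throughout, $R\ge2$ and $K\ge2$. We set $C_0=(R-1)K^d$.

### 4.1 Below the threshold: filters that block a colour

In our examples the mean of the last colour is an excellent feature, but that colour also carries zero-mean noise. The other colours carry a weak feature. A network that already uses the weak feature may be unable to pick up the strong one without also picking up the noise.

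Let $U'$ denote the first $R-1$ rows of $U$. Its columns $u_c$ lie in $\mathcal E=\mathcal F^{R-1}$, which has dimension $C_0$. Let $v=(v_1,\dots,v_C)$ be the last row. Let $\mathbf f\in\mathcal F$ and $\mathbf e\in\mathcal S$ be the unit vectors whose coefficients are all equal and positive. Write
$$V_c=Y_c+m_c\mathbf e\ \ \text{with } Y_c\perp\mathbf e,\qquad \bar v_c=\langle v_c,\mathbf f\rangle,\qquad x=(U',Y),\qquad h=\|(v,m)\|.$$
Then $\|\theta\|^2=\|x\|^2+h^2$. Put $\mathbf e_0=K^{-d/2}\mathbf e$ and fix an orthonormal basis $(E_i)$ of $\mathbf e^\perp$.

**Definition 4.2 (Patterns and leakage).** A *pattern* is an element $\Lambda\in\mathcal S^{R-1}$ with two properties. Each component has unit norm and zero sum. The nonzero pixels, taken over all components, are at mutual cyclic $\ell_\infty$ distance greater than $2k$. The *leakage* of $U'\in\mathcal E^C$ is
$$\beta(U')=\max\{\|\bar v\|:\ v\in\mathcal F^{1\times C},\ \|v\|\le1,\ vU'^*=0\},$$
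where $vU'^*=0$ is an identity of Laurent polynomials.

Patterns exist whenever $D\ge2(R-1)(2K-1)$. Because their pixels are separated, $A_\Lambda u=u^*\Lambda$ defines an isometry from $\mathcal E$ into $\mathbf e^\perp$. Hence
$$Q_\Lambda(x):=\sum_c\langle A_\Lambda u_c,Y_c\rangle\le\tfrac12\|x\|^2 .$$
For $s\in\mathbb R$ and $\Xi\perp\mathbf e$, expanding the definition of $\Phi$ gives
$$\Phi\big(\theta;(s\Lambda,\ \mathbf e_0+\Xi)\big)=sQ_\Lambda(x)+\langle\bar v,m\rangle+\langle vY,\Xi\rangle. \tag{1}$$

For $f\in\mathcal F$ let $\tilde f=(z_1\cdots z_d)^kf^*$ be the flipped filter. For $\rho\ge1$, define $B_\rho f$ to be the flip of $\tilde f(\mathbf 1+\rho(z-\mathbf 1))$, where $\mathbf 1=(1,\dots,1)$. We apply $B_\rho$ to matrices entrywise.

**Lemma 4.3 (Blocking).**

1. The leakage is scale invariant and upper semicontinuous. If $Z\in\mathcal E^C$ has linearly independent columns, then $\beta(B_\rho Z)\to0$ as $\rho\to\infty$.
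2. Let $\Lambda$ be a pattern and suppose $\beta(U_*)<\varepsilon/2$. There are a constant $\Gamma$ and a neighbourhood of $A_\Lambda U_*$ such that, for all $Y$ in that neighbourhood and all $v$,
$$\|\bar v\|\le\tfrac\varepsilon2\|v\|+\Gamma\|vY\|. \tag{2}$$

*Proof.* See Appendix B.1. ∎

**Theorem 4.4 (Arbitrarily bad local optima).** Let $\Lambda$ be a pattern and $0<\varepsilon<1$. Consider the dataset of all inputs $(\varepsilon\Lambda,\ \mathbf e_0\pm E_i)$. Then $\gamma^*=1/2$, and one channel attains it. For every $C\le C_0$ there is a point $\theta_*$ with $\gamma(\theta_*)=\varepsilon\gamma^*$ such that:

1. $\theta_*$ is a local maximizer of $\gamma$;
2. for every sufficiently small $\lambda$, a positive multiple of $\theta_*$ is a spurious local minimizer of $F_\lambda$.

*Proof.* We take filters with small leakage. By (2), any gain from the second term of (1) is offset by the noise or by the norm. Details are in Appendix B.2. ∎

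### 4.2 Above the threshold: a benign landscape

**Theorem 4.5 (Global optimality).** Let $d=1$ and $C>\max\{(R-1)K,2R\}$. For every $D$, dataset and $\lambda>0$, each second-order critical point of $F_\lambda$ minimizes $F_\lambda$ among networks with any number of channels. The same holds with $\mathcal L$ replaced by any twice continuously differentiable convex function of $UV$.

*Proof.* The first-order condition localizes the dual certificate at finitely many points of the complex plane. Since $C>(R-1)K$, the syzygies of $U$ have low enough degree to be prescribed freely at those points. The second-order condition then makes the certificate vanish off the unit circle and be nonnegative on it. See Appendix B.3. ∎

**Corollary 4.6 (Exact threshold).** Let $d=1$ and $(R-1)(K-2)\ge2$. The following are equivalent.

1. $C>(R-1)K$.
2. For every $D$, dataset and $\lambda>0$, the objective $F_\lambda$ has no spurious local minimum.
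3. For every $D$, dataset and $\lambda>0$, gradient flow on $F_\lambda$ converges to a global minimizer from almost every initialization.

When these hold and $\gamma^*>0$, the margins of the global minimizers tend to $\gamma^*$ as $\lambda\to0$.

*Proof.* See Appendix B.4. ∎

## 5 The channel threshold in training dynamics

Theorem 4.4 does not settle the hypothesis. Its filters are very ill-conditioned, so a random initialization might rarely lead to them. It also says nothing about whether a wider network does better without regularization. We now address both points.

**Assumption 5.1 (Initialization).** The coordinates of $\theta(0)$ are independent centred Gaussians, with one positive variance for $U$ and one for $V$. These variances may depend on $C,R,K,d$ and $D$.

**Theorem 5.2 (One channel changes the outcome).** Let $0<\varepsilon\le1/2$ and $\delta>0$. There are an image size $D$ and a sequence of datasets $(\mathcal D_L)$, each with $\gamma^*=1/2$ attained by one channel, such that gradient flow on $\mathcal L$ satisfies the following under Assumption 5.1.

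1. If $C\le C_0$, then $\displaystyle\liminf_{L\to\infty}\ \mathbb P(\gamma_\infty=\varepsilon\gamma^*)\ge1-\delta$.
2. If $C>C_0$, then almost surely $\gamma_\infty$ exists for all large $L$, and $\gamma_\infty\to\gamma^*$ as $L\to\infty$.

*Proof.* Repeated inputs make the flow train on a list of patterns, one after another. Each change of pattern multiplies the filters by a Toeplitz matrix of our choice, and we make the product approximate $B_\rho$. For $C\le C_0$ the random filters are linearly independent, so they enter the last stage with small leakage and stay trapped. For $C>C_0$ some linear combination of channels is left unused, and it learns the strong feature. Appendix C contains the full proof. ∎

**Corollary 5.3 (Failure of channel invariance).** Let $0<\varepsilon<1/2$, $\delta>0$ and $C_{\max}>C_0$. Under Assumption 5.1 there is a single dataset on which, for each $C\le C_{\max}$, with probability at least $1-\delta$,
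$$\gamma_\infty=\varepsilon\gamma^*\quad\text{if }C\le C_0,\qquad\qquad \gamma_\infty\ge(1-\varepsilon)\gamma^*\quad\text{if }C>C_0 .$$

*Proof.* Apply Theorem 5.2 with $\delta/2$ and take $L$ large. ∎

Since $R\le C_0$, the range $C\ge R$ contains both regimes. At unit margin, the squared weight norm is $2/\varepsilon$ in the first and at most $2/(1-\varepsilon)$ in the second. The same gap holds for the induced regularizer. Indeed, the proof shows that the limiting predictor in the first regime ignores the last colour. Some inputs have the form $(\varepsilon\Lambda,\cdot)$, so no network realizing that predictor has normalized margin above $\varepsilon/2$.

**Remark 5.4 (The null set is necessary).** Splitting a channel is a linear isometry that preserves the output and commutes with the gradient (Zhang et al., 2025). It maps a trapped trajectory with $C_0$ channels to a trapped trajectory of any larger width. So the success of wider networks cannot hold for every initialization.

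## 6 Conclusion

In linear convolutional networks, the number of channels needed to find the maximum-margin classifier can be $(R-1)K^d+1$ even when one channel represents it. With one channel fewer, the margin can be worse by any factor. These are worst-case results, and the datasets of Theorem 5.2 contain very many repeated inputs. They are compatible with approximate invariance on natural data.

Two questions remain open.

- For $d=1$ and $C>(R-1)K$, does unregularized gradient flow maximize the margin on every separable dataset, from almost every initialization? We proved this only with vanishing weight decay, under the hypothesis of Corollary 4.6, and asymptotically on the datasets of Theorem 5.2.
- For $d\ge2$, where between $(R-1)K^d+1$ and $RK^d$ do the last spurious local minima disappear?

## Appendix A. Mathematical preliminaries

**Fact A.1 (Polynomial matrices).** Let $U\in\mathbb R[z]^{R\times C}$ be univariate of degree $k$, with $C>R$ and with its coefficient of $z^k$ of rank $R$. Let $g$ be the greatest common divisor of its $R\times R$ minors, and let $\nu=\deg g$.

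1. The module $U\,\mathbb R[z]^C$ contains $g\,\mathbb R[z]^R$ and has real codimension $\nu$ in $\mathbb R[z]^R$.
2. There is $\Sigma\in\mathbb R[z]^{C\times(C-R)}$ with $U\Sigma=0$ and with full column rank at every complex $z$, whose column degrees $d_i$ satisfy $\sum_id_i=Rk-\nu$. The polynomial solutions of $Uw=0$ of degree at most $k$ form a space of dimension $\sum_i\max\{K-d_i,0\}$.

Part 1 follows from the Smith form. Part 2 combines the theory of minimal bases (Forney, 1975) with the index sum theorem (De Terán et al., 2014).

**Fact A.2 (Analytic gradient flows).** Let $F$ be real analytic and coercive. Every gradient trajectory converges to a critical point, by Łojasiewicz's theorem. Local minimizers are Lyapunov stable (Absil and Kurdyka, 2006). The initial points whose limit has a negative Hessian eigenvalue form a null set (Bah et al., 2022).

Put $\Psi=-\log\mathcal L$ and $p_n=e^{-q_n}/\mathcal L$. The equation
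$$\dot\theta=\nabla\Psi=\sum_np_n\nabla q_n \tag{3}$$
has global solutions, since its right side grows at most linearly. It is a time change of gradient flow on $\mathcal L$. The original time is $\int dt/\mathcal L$, which tends to infinity because $\mathcal L$ decreases. We use the time of (3) from now on.

**Lemma A.3.** Along (3), the following hold.

1. For $a\in\mathbb R^C$, the channel combination $w=(Ua,\ a^\top V)$ solves $\dot w=M(\sum_np_nX_n)\,w$, where $M(X)$ is the Hessian of the one-channel network on input $X$. The quantity $\|Ua\|^2-\|a^\top V\|^2$ is constant.
2. Let $\tilde\gamma=\Psi/\|\theta\|^2$. Then
$$\frac d{dt}\log\|\theta\|\le2\tilde\gamma+\frac{2\log N}{\|\theta\|^2}.$$
If $\tilde\gamma(t)>0$ for some $t$, then $\gamma_\infty$ exists and $\gamma_\infty\ge\tilde\gamma(t)$.

*Proof.* These are known (Du et al., 2018; Lyu and Li, 2020), and we recall the arguments. Every channel solves the same linear equation. The matrix $M(X)$ is symmetric, and its diagonal blocks for the two layers vanish. This gives part 1.

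Since $q_n=\Psi-\log p_n$, the quantity $\langle\theta,\dot\theta\rangle=2\sum_np_nq_n$ lies in $[2\Psi,\ 2\Psi+2\log N]$. This gives the inequality in part 2. When $\Psi>0$,
$$\dot\Psi=\|\dot\theta\|^2\ge\frac{\langle\theta,\dot\theta\rangle^2}{\|\theta\|^2}\ge\Psi\,\frac d{dt}\log\|\theta\|^2 .$$
So $\tilde\gamma$ is nondecreasing and $\|\theta\|\to\infty$. Finally, $0\le\gamma-\tilde\gamma\le\log N/\|\theta\|^2$. ∎

## Appendix B. Proofs from Section 4

### B.1 Proof of Lemma 4.3

**(1)** Scale invariance is clear. Upper semicontinuity follows by passing to a convergent subsequence of maximizers.

The equation $vU'^*=0$ is equivalent to $\sum_cv_c\tilde u_c=0$. The substitution $z\mapsto\mathbf 1+\rho(z-\mathbf 1)$ is a ring automorphism that preserves $\mathcal F$. For $U'=B_\rho Z$, the solutions are therefore
$$v(z)=w(\mathbf 1+\rho(z-\mathbf 1)),\qquad\text{where }\sum_cw_c\tilde Z_c=0 .$$
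The columns of $Z$ are independent, so no nonzero solution $w$ is constant. Hence $\|w(\mathbf 1)\|\le c_Z\|w-w(\mathbf 1)\|$ for all solutions.

In the basis of monomials in $z-\mathbf 1$, the substitution multiplies every nonconstant coefficient by at least $\rho$. By equivalence of norms, $\|v\|\ge c\rho\|w-w(\mathbf 1)\|$ with $c>0$ independent of $\rho$. Since $\bar v=K^{-d/2}w(\mathbf 1)$, we obtain $\beta(B_\rho Z)=O(1/\rho)$.

**(2)** For $Y=A_\Lambda U_*$ we have $vY=(vU_*^*)\Lambda$. The entries of $vU_*^*$ have exponents in $[-k,k]^d$, and the pixels of $\Lambda$ are more than $2k$ apart. So $vY=0$ only if $vU_*^*=0$.

Thus $vY\ne0$ on the compact set $\{\|v\|=1,\ \|\bar v\|\ge\varepsilon/2\}$. For some $\Gamma$ and all nearby $Y$, we have $\Gamma\|vY\|\ge1\ge\|\bar v\|$ on this set. For the other unit vectors (2) is trivial, and it extends to all $v$ by homogeneity. ∎

### B.2 Proof of Theorem 4.4

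Put $y_i=\langle vY,E_i\rangle$. Since $vY\perp\mathbf e$, we have $\sum_iy_i^2=\|vY\|^2$. By (1),
$$\min_nq_n=\varepsilon Q_\Lambda(x)+\langle\bar v,m\rangle-\max_i|y_i|\le\tfrac12\|\theta\|^2 .$$
Equality holds for one channel with $x=0$, $v=\mathbf f$ and $m=1$. So $\gamma^*=1/2$.

For $C\le C_0$, Lemma 4.3 gives $U_*\neq0$ with $\beta(U_*)<\varepsilon/2$. Let $\theta_*$ have $x=(U_*,A_\Lambda U_*)$ and $h=0$, scaled to unit norm. Then $\gamma(\theta_*)=\varepsilon/2$.

**(1)** Near $\theta_*$, inequality (2) gives
$$\min_nq_n\le\tfrac\varepsilon2\|x\|^2+\tfrac\varepsilon4h^2+\big(\Gamma\|m\|-D^{-d/2}\big)\|vY\|\le\tfrac\varepsilon2\|\theta\|^2 .$$

**(2)** There is $c>0$ such that $\sum_i2\cosh y_i\ge Ne^{c\|vY\|^2}$ whenever $\|vY\|\le1$. Near $r\theta_*$, applying (2) to $Y/r$ gives
$$\langle\bar v,m\rangle\le\tfrac\varepsilon4h^2+\tfrac\Gamma r\|vY\|\,\|m\|\le\Big(\tfrac\varepsilon4+\tfrac{\Gamma^2}{4cr^2}\Big)h^2+c\|vY\|^2 .$$
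For large $r$ it follows that, near $r\theta_*$,
$$F_\lambda(\theta)\ge Ne^{-\varepsilon\|\theta\|^2/2}+\tfrac\lambda2\|\theta\|^2,$$
with equality at $r\theta_*$. Choose $r$ to minimize the right side as a function of $\|\theta\|$. This $r$ tends to infinity as $\lambda\to0$, so $r\theta_*$ is a local minimizer for small $\lambda$. It is not global, because the one-channel optimum of norm $r$ has the smaller loss $Ne^{-r^2/2}$. ∎

### B.3 Proof of Theorem 4.5

Here $d=1$. Let $\mathcal P$ be the space of real $R\times R$ Laurent polynomial matrices with exponents in $[-k,k]$.

**Lemma B.1.** Let $C>\max\{(R-1)K,2R\}$ and $U\in\mathcal F^{R\times C}$. Let $\varphi$ be a linear functional on $\mathcal P$ with $\varphi(P^*)=\varphi(P)$. Suppose that for all $H\in\mathcal F^{R\times C}$,

- (a) $\varphi(UH^*)=0$;
- (b) $\varphi(HH^*)\ge0$ whenever $UH^*=0$.

Then $\varphi(ff^*)\ge0$ for all $f\in\mathcal F^R$.

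*Proof.* **Step 1: Normalization.** If $Ua=0$ for a unit vector $a\in\mathbb R^C$, apply (b) to $H=fa^\top$. We may therefore assume that the columns of $U$ are independent over $\mathbb R$.

Then $U$ has rank $R$ over $\mathbb R(z)$. Otherwise some $R-1$ rows would span its row space. Restriction to those rows would be injective on the column span, forcing $C\le(R-1)K$.

For $|\zeta|<1$ real, the map $\mu(z)=(z+\zeta)/(1+\zeta z)$ satisfies $\mu(1/z)=1/\mu(z)$. The maps
$$f\mapsto(1+\zeta z)^k\,f\circ\mu,\qquad P\mapsto(1+\zeta z)^k(1+\zeta/z)^k\,P\circ\mu$$
are linear automorphisms of $\mathcal F$ and $\mathcal P$. They are compatible with $*$ and with the products $UH^*$, so they preserve the statement of the lemma. The constant and top coefficients of the transformed $U$ are $U(\zeta)$ and $\zeta^kU(1/\zeta)$. Choosing $\zeta$ generically, we may assume that both have rank $R$.

Take $g,\nu,\Sigma,d_i$ from Fact A.1. Then $g(0)\neq0$. Independence of the columns gives $d_i\ge1$ for all $i$, and so
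$$d_i\le Rk-\nu-(C-R-1)\le K-\nu,\qquad\text{and hence}\qquad\nu\le k. \tag{4}$$

**Step 2: Reduction modulo $g$.** By Fact A.1 and (4), the image under $U$ of the vectors of degree at most $k$ has dimension
$$CK-\sum_i(K-d_i)=R(2k+1)-\nu .$$
Vectors of degree at most $2k$ represent every residue class modulo $g$. So those lying in $U\,\mathbb R[z]^C$ also form a space of dimension $R(2k+1)-\nu$, and the two spaces coincide.

If $P\in\mathcal P$ is divisible by $g$, apply this to the columns of $z^kP$. It gives $P=UH^*$ for some $H$, so $\varphi(P)=0$ by (a).

Consequently $\varphi$ extends uniquely to a functional on all $R\times R$ Laurent matrices that vanishes on multiples of $g$. Since $2\nu\le2k$, every Laurent matrix is congruent modulo $gg^*$ to an element of $\mathcal P$. The extension is therefore $*$-invariant, and it vanishes on multiples of $g^*$ too. We regard it as a functional on $R\times R$ matrices over the finite-dimensional algebra
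$$\mathcal A=\mathbb R[z,z^{-1}]/(g,g^*).$$
If $\mathcal A=0$, then $\varphi=0$ and we are done.

**Step 3: Unrestricted test matrices.** Put $\Omega=\Sigma^*\Sigma$. We claim that
$$\varphi(\Theta\Omega\Theta^*)\ge0\qquad\text{for all }\Theta\in\mathcal A^{R\times(C-R)}. \tag{5}$$
By (4), the range $[d_i,k]$ contains at least $\nu$ consecutive exponents. Column $i$ of $\Theta$ thus has a representative with exponents in that range. Then $H=\Theta\Sigma^*$ lies in $\mathcal F^{R\times C}$, and $UH^*=U\Sigma\Theta^*=0$. So (b) gives (5).

**Step 4: Off the unit circle.** Factor $\gcd(g,g^*)$ according to its roots on, inside and outside the unit circle. The Chinese remainder theorem gives corresponding orthogonal idempotents $\iota_0,\iota_+,\iota_-$ in $\mathcal A$. They sum to 1 and satisfy $\iota_0^*=\iota_0$ and $\iota_+^*=\iota_-$.

Substituting $\Theta=\iota_+\Theta_1\pm\iota_-\Theta_2$ into (5) gives
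$$\pm2\,\varphi(\iota_+\Theta_1\Omega\Theta_2^*)\ge0 .$$
Hence $\varphi(\iota_+\Omega_{il}P)=0$ for every entry $\Omega_{il}$ and every matrix $P$.

At any complex $z\neq0$, Sylvester's inequality shows that $\Omega(z)=\Sigma(1/z)^\top\Sigma(z)$ has rank at least $2(C-R)-C>0$. The entries of $\Omega$ therefore generate the unit ideal. So $\varphi(\iota_+P)=0$ for all $P$. By $*$-invariance, $\varphi(\iota_-P)=0$ as well.

**Step 5: On the unit circle.** The real Laurent polynomial $\Omega_{11}$ is positive on the circle. By the Fejér–Riesz theorem, $\Omega_{11}=\omega\omega^*$ for a real polynomial $\omega$ with no zero on the circle. Thus $\omega$ is invertible in $\iota_0\mathcal A$. Let $\Theta$ have first column $\iota_0f/\omega$ and all other columns zero. Then (5) and Step 4 give
$$\varphi(ff^*)=\varphi(\iota_0ff^*)\ge0. \qquad\blacksquare$$

**Proof of the theorem.** Write the loss as $\ell(W)$, with $W=UV$ and $\ell$ convex. At a second-order critical point put $G=-\nabla\ell(W)/\lambda$ and
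$$\varphi(P)=\operatorname{tr}P_0-\langle G,PG\rangle,$$
where $P_0$ is the constant coefficient. This functional is $*$-invariant, and $\varphi(HH^*)=\|H\|^2-\|H^*G\|^2$.

Stationarity in $V$ gives $V=U^*G$. Stationarity in $U$ gives $\langle U,H\rangle=\langle G,HV\rangle$ for all $H$, which is (a).

If $UH^*=0$, then along $(U+tH,\ V+tH^*G)$ the predictor equals $W+t^2HH^*G$. The coefficient of $t^2$ in the objective is $\frac\lambda2\varphi(HH^*)$. This gives (b).

By Lemma B.1, $\|f^*G\|\le\|f\|$ for every $f\in\mathcal F^R$. So a network $\hat\theta=(\hat U,\hat V)$ of any width satisfies
$$\langle G,\hat U\hat V\rangle=\langle\hat U^*G,\hat V\rangle\le\tfrac12\|\hat\theta\|^2 .$$
Stationarity also gives $\langle G,W\rangle=\|U\|^2=\|V\|^2=\frac12\|\theta\|^2$. By convexity,
$$F_\lambda(\hat\theta)\ge\ell(W)-\lambda\langle G,\hat U\hat V-W\rangle+\tfrac\lambda2\|\hat\theta\|^2\ge F_\lambda(\theta). \qquad\blacksquare$$

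### B.4 Proof of Corollary 4.6

The hypothesis says that $(R-1)K\ge2R$. So statement 1 implies statements 2 and 3, by Theorem 4.5 and Fact A.2. If statement 1 fails, Theorem 4.4 gives a spurious local minimizer, so statement 2 fails. That minimizer is Lyapunov stable, so statement 3 fails too.

For the last claim we use the argument of Wei et al. (2019). A minimizer $\theta_\lambda$ has the least loss among networks of any width with the same norm. Hence
$$e^{-\gamma(\theta_\lambda)\|\theta_\lambda\|^2}\le\mathcal L(\theta_\lambda)\le Ne^{-\gamma^*\|\theta_\lambda\|^2}.$$
As $\lambda\to0$, the minimum of $F_\lambda$ tends to 0, so $\|\theta_\lambda\|\to\infty$. Therefore $\gamma(\theta_\lambda)\to\gamma^*$. ∎

## Appendix C. Proofs from Section 5

### C.1 A list of patterns that produces small leakage

**Lemma C.1.** For $\varepsilon,\delta>0$ there are $D$ and patterns $\Lambda_1,\dots,\Lambda_J$ whose isometries $A_j=A_{\Lambda_j}$ have the following properties.

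1. $\|A_j-A_l\|\le1/100$ in operator norm for all $j,l$.
2. The operator
$$B=\tfrac12(I+A_J^\top A_{J-1})\cdots\tfrac12(I+A_2^\top A_1)$$
on $\mathcal E$ is invertible. For each $C\le C_0$, a standard Gaussian $Z\in\mathcal E^C$ satisfies $\mathbb P(\beta(BZ)<\varepsilon/2)\ge1-\delta$.

*Proof.* **Step 1: Products of Toeplitz operators.** We need an approximate, near-identity version of the theorem of Ye and Lim (2016) that every matrix is a product of Toeplitz matrices.

For $a\in\{-k,\dots,k\}^d$, let $S_a$ be multiplication by $z^a$ followed by truncation to $\mathcal F$. A *Toeplitz operator* is a combination $T=\sum_at_aS_a$. Put $\eta=10^{-5}$, and call $T$ *small* if $\sum_a|t_a|\le\eta/4$. Let $\mathcal G$ be the closure of the set of finite products of operators $I+T$ with $T$ small.

By the Trotter and commutator product formulas, the set
$$\mathfrak g=\{H:\ e^{tH}\in\mathcal G\text{ for all }t\in\mathbb R\}$$
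is a Lie algebra. It contains every Toeplitz operator, because $e^{tT}=\lim_n(I+tT/n)^n$.

For $d=1$, $\mathfrak g$ contains every matrix. To see this, write $e_{i,l}$ for the matrix units. The corner $e_{0,k}$ is Toeplitz. Suppose that $\mathfrak g$ contains all units on superdiagonal $l+1$. Then it contains
$$[S_1,\ e_{i,i+l+1}]=e_{i+1,i+l+1}-e_{i,i+l}.$$
Together with $S_{-l}$, these span superdiagonal $l$. Descending induction to $l=0$, followed by transposition, proves the claim. For general $d$, the same argument shows that $\mathfrak g$ contains every operator acting on a single variable.

The operator $B_\rho$ is conjugate, by the flip, to $\exp\big(\log\rho\sum_i(z_i-1)\partial_{z_i}\big)$. Hence $B_\rho\in\mathcal G$.

For $C\le C_0$, the columns of $Z$ are almost surely independent. By Lemma 4.3 we can fix $\rho$ so that $\mathbb P(\beta(B_\rho Z)<\varepsilon/2)>1-\delta$ for all these $C$. By upper semicontinuity and Fatou's lemma, the same holds with $B_\rho$ replaced by a sufficiently close product $(I+T_{J-1})\cdots(I+T_1)$ with all $T_j$ small.

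**Step 2: Realization by patterns.** Write $(2-\eta)T_j=\sum_ac_{j,a}S_a$, so that $\sum_a|c_{j,a}|\le\eta/2$. We build $J$ scalar signals on $\mathbb Z^d$ from widely separated sites.

- At one common site, every signal has an impulse of height $\sqrt{1-\eta}$ at the same pixel.
- For each $j<J$ and each $a$, there is a site used only by signals $j$ and $j+1$. Each has one impulse there, of absolute height $\sqrt{|c_{j,a}|}$. The impulse of signal $j+1$ is displaced by $a$, and the product of the heights is $c_{j,a}$.
- Each signal has a private site with one impulse that brings its squared norm to 1. This is possible because the sites of the second kind contribute at most $\eta$.

For each of the $R-1$ colours, use two distant copies of this arrangement, with weights $1/\sqrt2$ and $-1/\sqrt2$. Place different colours far apart, and take $D$ large enough to preserve all separations. This gives patterns $\Lambda_1,\dots,\Lambda_J$.

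Only impulses at the same site contribute to $A_l^\top A_j$. So, on each colour,
$$A_{j+1}^\top A_j=(1-\eta)I+(2-\eta)T_j,\qquad A_l^\top A_j=(1-\eta)I\quad(|l-j|\ge2).$$
It follows that $\|A_j-A_l\|^2\le3\eta<10^{-4}$ and $I+A_{j+1}^\top A_j=(2-\eta)(I+T_j)$. Each $I+T_j$ is invertible and $\beta$ is scale invariant, so both claims hold. ∎

### C.2 The datasets and their dynamics

Fix the patterns of Lemma C.1 and put $\Lambda_{J+1}=\Lambda_J$. For an integer $L\ge3$ let
$$s_j=2^{J+2-j}\ \ (j\le J),\qquad s_{J+1}=\varepsilon,\qquad N_{J+1}=1,\qquad N_j=2^{L^j}N_{j+1},\qquad\kappa=(\log L)^{-2}.$$
The dataset $\mathcal D_L$ has $J+1$ groups.

- Group $j\le J$ consists of $N_j$ copies of $(s_j\Lambda_j,\ \mathbf e_0)$.
- Group $J+1$ consists of the inputs $(\varepsilon\Lambda_J,\ \mathbf e_0\pm\kappa E_i)$, once each.

Note that $\log N=O(L^J)$. As in Appendix B.2, the last group forces $\gamma^*\le1/2$. The one-channel network with $x=0$, $v=\mathbf f$, $m=1$ attains this value on all groups.

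From here on, $p_j$ denotes the total weight of group $j$ in (3). Put $\alpha=\sum_jp_js_j\in[\varepsilon,s_1]$ and $Q_j=Q_{\Lambda_j}$. Let $M_j(u,y)=(A_j^\top y,\ A_ju)$, acting on each channel, so that $Q_j(x)=\frac12\langle x,M_jx\rangle$. The operator $M_j$ is symmetric, with eigenvalues in $\{1,0,-1\}$. The projection onto its eigenvalue 1 is
$$\Pi_j(u,y)=(w,A_jw),\qquad w=\tfrac12(u+A_j^\top y).$$

Put $y_i=\kappa\langle vY,E_i\rangle$ and $\xi=\bar v+m\in\mathbb R^C$. Differentiating (1) gives
$$\dot x=\sum_jp_js_jM_jx+O(\kappa h), \tag{6}$$
$$\dot\xi=\xi+O(p_{J+1}\|x\|), \tag{7}$$
$$\tfrac12\tfrac d{dt}h^2=2\langle\bar v,m\rangle-p_{J+1}\chi,\qquad \chi=\frac{\sum_iy_i\sinh y_i}{\sum_i\cosh y_i}. \tag{8}$$

Clearly $\chi\ge0$, so
$$\tfrac d{dt}\log h\le1,\qquad h(t)\le h(0)e^t. \tag{9}$$
Also, $\chi$ is the Gibbs average of the numbers $\pm y_i$. It is therefore at least their maximum minus the logarithm of their number:
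$$\chi\ge\kappa D^{-d/2}\|vY\|-\log(2D^d). \tag{10}$$

Let $Z=\frac12(U'+A_1^\top Y)$ at time 0. By Assumption 5.1, $Z$ is a positive multiple of a standard Gaussian element of $\mathcal E^C$, and it is independent of $\xi(0)$. Put
$$U_*=BZ,\qquad x_*=\Pi_J\cdots\Pi_1x(0)=(U_*,A_JU_*).$$

Fix an initialization with $Z\ne0$ and $h(0)>0$, and fix a number $b\ge1$. All limits below are taken as $L\to\infty$. Implied constants, and the positive constant $c$, may depend on everything except $L$ and $t$.

### C.3 The flow visits the groups in order

**Step 1: An invariant cone.** On every fixed time interval, $\theta$ is bounded uniformly in $L$, and so $p_1\to1$ uniformly. Hence $x(t)\to e^{s_1tM_1}x(0)$. Since $s_1>1$ and $\Pi_1x(0)\neq0$, there is a fixed $t_0$ such that, for large $L$, we have $h(t_0)<\|x(t_0)\|$ and $x(t_0)$ lies in the cone
$$\|x-\Pi_1x\|\le\tfrac1{10}\|\Pi_1x\|.$$
Let $\tau\in(t_0,\infty]$ be the first later time at which $h=b\|x\|$.

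On $[t_0,\tau)$, equation (6) and Lemma C.1 give $\dot x=\alpha(M_1x+e)$ with $\|e\|\le\|x\|/50$, for large $L$. Therefore
$$\tfrac d{dt}\|\Pi_1x\|\ge\alpha(\|\Pi_1x\|-\|e\|),\qquad\tfrac d{dt}\|x-\Pi_1x\|\le\alpha\|e\|.$$
On the boundary of the cone, the second bound is less than a tenth of the first. So $x$ stays in the cone.

In the cone, both $\langle x,M_1x\rangle$ and $\|M_1x\|^2$ lie between $0.98\|x\|^2$ and $\|x\|^2$. Since $\|M_j-M_1\|\le1/100$, on $[t_0,\tau)$ we have
$$\frac{2Q_j}{\|x\|^2},\qquad\frac{\dot Q_j}{\alpha\|x\|^2},\qquad\frac1\alpha\frac d{dt}\log\|x\|\qquad\text{all in }[0.9,\ 1.1]. \tag{11}$$

**Step 2: Switching times.** For $j\le J$ let $\Delta_j=\log(p_{j+1}/p_j)$. The term $\langle\bar v,m\rangle$ is common to all inputs and cancels, so
$$\Delta_j=s_jQ_j-s_{j+1}Q_{j+1}-L^j\log2+\mathbb 1_{\{j=J\}}\log\sum_i2\cosh y_i .$$
On $[t_0,\tau)$ both $\theta$ and $\dot\theta$ are $O(\|x\|)$. So the last term is nonnegative and $O(1+\kappa\|x\|^2)$, and its derivative is $O(\kappa\|x\|^2)$. Using $s_{j+1}\le s_j/2$ and (11), we obtain
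$$\Delta_j+L^j\log2\asymp\|x\|^2,\qquad\dot\Delta_j\ge c\|x\|^2. \tag{12}$$

While $\Delta_J\le0$, we have $p_{J+1}\le1/2$ and hence $\alpha\ge2$. By (9) and (11), $\|x\|$ then grows exponentially and $h/\|x\|$ decreases. So $\Delta_J$ reaches zero before $\tau$.

By (11) and (12), each $\Delta_j$ has a unique zero $t_j\in(t_0,\tau)$, and
$$\|x(t_j)\|^2\asymp L^j,\qquad t_j-t_{j-1}\to\infty,\qquad t_J=O(\log L).$$
Moreover $|\Delta_j(t)|\ge cL^j\min\{1,t_j-t\}$ on $[0,t_j]$, and $\Delta_j(t)\ge cL^j(t-t_j)$ on $[t_j,\tau)$. Thus
$$\int_0^\tau e^{-|\Delta_j|}\,dt=O(L^{-j}).$$

Let $j(t)$ equal 1 before $t_1$, equal $j$ on $[t_{j-1},t_j)$ for $2\le j\le J$, and equal $J+1$ from $t_J$ on. For $l<j(t)$ we have $p_l\le e^{-|\Delta_l|}$. For $l>j(t)$ we have $p_l\le e^{-|\Delta_{l-1}|}$. Hence
$$\int_0^\tau(1-p_{j(t)})\,dt=o(1),\qquad\int_0^{t_J}p_{J+1}\|x\|\,dt=O(L^{-J/2}). \tag{13}$$

**Step 3: The state at the last switch.** Put $\sigma(t)=\int_0^ts_{j(t')}\,dt'$ and $\hat x=e^{-\sigma}x$. By (6),
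$$\dot{\hat x}=s_{j(t)}(M_{j(t)}-I)\hat x+O\big((1-p_{j(t)})\|\hat x\|\big)+O(\kappa e^{-\sigma}h). \tag{14}$$
Each semigroup $e^{t(M_j-I)}$ consists of contractions and converges to $\Pi_j$.

On $[0,t_J]$ we have $\sigma\ge4t$, so $e^{-\sigma}h\le h(0)e^{-3t}$. By (13) and Grönwall's inequality, $\hat x$ is bounded on this interval, and the error terms in (14) have integral $o(1)$. The length of every phase tends to infinity. With $r=e^{\sigma(t_J)}$, we conclude that
$$\hat x(t_J)\to x_*,\qquad r\asymp L^{J/2},\qquad h(t_J)=O(r^{1/4}),\qquad e^{-t_J}\xi(t_J)\to\xi(0). \tag{15}$$
The last statement follows from (7) and (13).

### C.4 Proof of Theorem 5.2, part 1

Let $C\le C_0$ and $b=1$. Suppose $\beta(U_*)<\varepsilon/2$, an event of probability at least $1-\delta$ by Lemma C.1. Choose a ball around $x_*$, bounded away from 0, on which (2) holds.

Let $\tau'\le\tau$ be the right end of the largest interval $[t_J,\tau')$ on which $\hat x$ stays in this ball and $h<\kappa^2e^\sigma$. By (15), $\tau'>t_J$ for large $L$.

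On this interval all $\Delta_j$ are nonnegative, so $p_{J+1}\ge1/(J+1)$. Apply (2) to $e^{-\sigma}Y$ and insert it, together with (10), into (8):
$$\tfrac12\tfrac d{dt}h^2\le\varepsilon\|v\|\,\|m\|+\Big(2\Gamma\kappa^2-\frac{\kappa D^{-d/2}}{J+1}\Big)\|vY\|+O(1)\le\tfrac\varepsilon2h^2+O(1).$$
Since $e^\sigma=re^{\varepsilon(t-t_J)}$, it follows that
$$e^{-\sigma}h=O\big(r^{-3/4}e^{-\varepsilon(t-t_J)/2}\big). \tag{16}$$
This is $o(\kappa^2)$ uniformly in $t$.

By (13) and (16), the error terms in (14) have integral $o(1)$ over $[t_J,\tau')$. The unperturbed equation is contractive and fixes $x_*$. So $\hat x=x_*+o(1)$ and $h=o(\|x\|)$, uniformly on this interval. For large $L$, none of the conditions defining $\tau'$ can fail, and hence $\tau'=\tau=\infty$.

Fix such an $L$. The errors in (14) are integrable on $[t_J,\infty)$. So $\hat x(t)$ converges, as $t\to\infty$, to a nonzero point in the range of $\Pi_J$, while $e^{-\sigma}h\to0$. In this limiting direction, the normalized margin on group $J+1$ is $\varepsilon/2$. On every other group it is at least $0.45s_J>\varepsilon/2$, by (11). Thus $\gamma_\infty=\varepsilon\gamma^*$.

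This holds for all large $L$, almost surely on an event of probability at least $1-\delta$. Fatou's lemma completes the proof. ∎

### C.5 Proof of Theorem 5.2, part 2

**Step 1: An unused combination of channels.** Let $C>C_0$. Almost surely the $C_0\times C$ matrix $Z$ has full row rank. By independence, there is almost surely a unit vector $a_*\in\ker Z=\ker U_*$ with
$$c_0:=\tfrac12|\langle\xi(0),a_*\rangle|>0 .$$
By (15), $U'(t_J)/r\to U_*$. The projection onto the kernel is continuous at matrices of full row rank. So there are unit vectors $a\in\ker U'(t_J)$ with $a\to a_*$.

Let $w=(Ua,\ a^\top V)$. At time $t_J$ we have $\|Ua\|=\|va\|\le h$. The conservation law in Lemma A.3, together with (9) and (15), gives
$$\|w(t_J)\|=O(e^{t_J}),\qquad e^{-t_J}|\langle\xi(t_J),a\rangle|\to2c_0 .$$

**Step 2: This combination grows at rate 1.** Let $M_\infty=M\big((\varepsilon\Lambda_J,\mathbf e_0)\big)$. By (1), it has operator norm 1, and the one-channel functional $\bar v+m$ is a left eigenvector with eigenvalue 1. By Lemma A.3,
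$$\dot w=M_\infty w+O\big((\kappa+1-p_{J+1})\|w\|\big).$$

Consider the interval from $t_J$ to $\min\{\tau,\ t_J+2J\log L\}$. On it, $\kappa+1-p_{J+1}$ has integral $o(1)$, by (13) and because $\kappa\log L\to0$. Grönwall's inequality gives $\|w\|=O(e^t)$. It follows that $e^{-t}|\langle\xi,a\rangle|=2c_0+o(1)$ uniformly. Since $|\langle\xi,a\rangle|\le\sqrt2\,h$, on this interval
$$c_0e^t\le h(t)\le h(0)e^t. \tag{17}$$

On the same interval, (11), (13) and $\varepsilon\le1/2$ give
$$\|x\|=O\big(L^{J/2}e^{0.55(t-t_J)}\big).$$
Comparing this with (17) shows that $\tau<t_J+2J\log L$ for large $L$. Also $\tau-t_J\to\infty$, because $h/\|x\|$ is $o(1)$ at time $t_J$ and its logarithm grows at rate at most 1.

**Step 3: Fast growth forces a large margin.** Take $b>1$ and consider the interval $[\tau-\log b,\ \tau]$. The norm $\|x\|$ is increasing, and $\|x(\tau)\|=h(\tau)/b$. So (17) gives
$$\|\theta(\tau)\|\ge c_0e^\tau,\qquad\|\theta(\tau-\log b)\|\le2h(0)e^\tau/b .$$
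At some time in the interval, therefore,
$$\frac d{dt}\log\|\theta\|\ge1-\frac{\log(2h(0)/c_0)}{\log b}.$$

Since $\tau-t_J\to\infty$, (11) gives $\|\theta\|^2/L^J\to\infty$ throughout the interval. Hence $\log N/\|\theta\|^2=o(1)$ there. If $b>2h(0)/c_0$, Lemma A.3 now shows that $\gamma_\infty$ exists for all large $L$, and that
$$\liminf_{L\to\infty}\ 2\gamma_\infty\ge1-\frac{\log(2h(0)/c_0)}{\log b}.$$
The datasets, $c_0$ and $h(0)$ do not depend on $b$. Letting $b\to\infty$ and using $\gamma_\infty\le\gamma^*=1/2$ proves the claim. ∎
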